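# On the Complexity of Toll Pricing with Route Choice: A PTAS in Two Dimensions for Bounded Average Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In toll pricing with route choice, also known as Stackelberg network pricing, an operator prices some roads of a network and every customer then takes a cheapest route. We study undirected networks with unit-demand customers in which the average valuations, that is, the time saved per unit of travel time, lie in a fixed positive range. We give a polynomial-time approximation scheme (PTAS) when the toll-free travel times form a metric of dimension two. This covers road maps in the plane with bounded detours, with overpasses allowed. The problem is strongly NP-hard there, even for almost homogeneous valuations. In any fixed dimension $d>1$ the scheme takes time $2^{O((\log N)^{d-1})}$, up to a polynomial factor, where $N$ counts terminals, toll segments and customers. For $d>3$ the exponent $d-1$ cannot be lowered below $(d-1)/2$, unless 3-SAT with $m$ clauses can be solved in time $2^{m^{1-\Omega(1)}}$. If it cannot, the problem has a quasi-PTAS but no PTAS in these dimensions.

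**Keywords:** Pricing problems, Stackelberg network pricing, computational complexity, approximation scheme.

## 1 Introduction

In the highway pricing problem, each customer wants a fixed part of a highway and buys it if she can afford it. Grigoriev, van Loon and Uetz [16] read her valuation as the time she saves over the alternative roads. They relate the difficulty of the problem to the spread of the valuations per unit of length. But a customer who has alternative roads can also combine them with the highway, leaving it ahead of an expensive segment and returning later. We study the problem with this freedom, on whole networks.

An instance consists of an undirected graph with positive travel times $c_e$, expressed in money. The edges in a set $I$ are *toll segments*. The other edges are *free roads*, and they connect all vertices. Each customer $j\in J$ travels from $s_j$ to $t_j\ne s_j$. Customers have unit demand, so identical customers are listed separately. The ends of segments and trips form the set $V$ of *terminals*, and $N=|V|+|I|+|J|$.

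Given prices $p_e\in[0,\infty]$ for $e\in I$, the *cost* of a route is its travel time plus its tolls. A segment with price $\infty$ is *closed*; any sufficiently high price has the same effect. Customer $j$ takes a route of minimum cost $D_j(p)$, with ties broken in favor of the operator. We write $f(u,v)$ for the shortest travel time on free roads, and put $f_j=f(s_j,t_j)$ and $F=\sum_j f_j$.

**Definition 1.** *The toll pricing problem asks for prices $p$ that maximize the revenue $\Pi(p)$, the sum of all tolls paid. The maximum is denoted by $\mathrm{OPT}$.*

### 1.1 Related Work

The highway problem with fixed paths is due to Guruswami et al. [17]. It is strongly NP-hard [11]. Grigoriev et al. [16] give a $(1+\ln\alpha+\varepsilon)$-approximation when the valuations per segment differ by a factor of at most $\alpha$. They ask for a PTAS, which Grandoni and Rothvoß [15] later obtained.

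The model with route choice was introduced by Labbé, Marcotte and Savard [22], and is usually studied on directed graphs. For one customer, Roch, Savard and Marcotte [25] prove strong NP-hardness and give a logarithmic approximation. For many customers, a uniform price achieves a logarithmic ratio [3, 7]. The problem is APX-hard [5, 19], and hard to approximate within $2-\varepsilon$ [6]. Heilporn et al. [18] study connected toll arcs. Constantinescu, Turko and Wattenhofer [8] obtain a logarithmic ratio for a related model on grids. We know of no earlier PTAS for toll pricing with route choice on two-dimensional networks.

Several of our tools are borrowed. Discounting all prices to make revenue robust is an idea usually attributed to Nisan; see [2]. Random geometric decompositions are due to Arora [1] and, for doubling metrics, to Talwar [26]. Deleting a few points to reach low treewidth appears in Ramsey-type embeddings [13], and our auxiliary graph is a net-tree spanner [14]. Our distance certificates reuse each other in a pattern adapted from Fenwick's tree [12]. In the reductions, conflicting literals create shortcuts as in [25], and edges are replaced recursively in the spirit of [20, 21].

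### 1.2 Motivation & Results

The question behind [16] is which realistic restrictions make pricing tractable. With route choice we need two, one on the valuations and one on the geometry.

**Definition 2 (Valuation range).** Let $\tau_j$ be the fastest travel time of customer $j$ when all roads may be used. Her *valuation* is $v_j=f_j-\tau_j$, and her *average valuation* is $\bar v_j=v_j/\tau_j$. For a segment $e=uv$ let $\bar v_e=(f(u,v)-c_e)/c_e$. An instance has *valuation range* $[\lambda,\alpha\lambda]$, where $\lambda>0$, if $\bar v_j\ge\lambda$ for all customers and $\bar v_e\le\alpha\lambda$ for all segments. It has *speed-up* $\beta\ge 1$ if $f(u,v)\le\beta c_e$ for all segments $e=uv$.

The range $[\lambda,\alpha\lambda]$ implies speed-up $1+\alpha\lambda$, and hence $\bar v_j\le\alpha\lambda$. Thus $\alpha$ bounds the inhomogeneity in the sense of [16].

**Definition 3 (Dimension).** An instance has *dimension* $d$, with constant $C$, if for all $\rho\ge r>0$ every set of terminals whose pairwise $f$-distances lie in $[r,\rho]$ has at most $C(\rho/r)^d$ elements.

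If the terminals lie in the plane and $f$ is within a constant factor of Euclidean distance, then the dimension is 2. The graph need not be planar.

*Example 1.* Take exits $0,1,2$ and two segments $01$ and $12$, each of time 2. The free roads $01$, $12$ and $02$ have times 6, 4 and 9. The three trips have valuations 4, 2 and 5, and the valuation range is $[1,2]$. At prices $(2,4)$ the customer from 0 to 2 would pay nothing if her path were fixed. With route choice she uses the first segment, continues on a free road, and pays 2.

Our main result is a PTAS in dimension two, for every fixed constant $C$ and every fixed valuation range (Corollary 1). In any fixed dimension $d>1$ the running time is $2^{O((\log N)^{d-1})}$, up to a polynomial factor. If only the speed-up is bounded instead of the valuation range, the algorithm still earns $\mathrm{OPT}-\varepsilon F$ (Theorem 2).

Under the same restrictions the two-dimensional problem is strongly NP-hard for every $\alpha>1$. Unless P = NP, there is no PTAS if we drop either the bound on the dimension or the lower bound on the average valuations (Theorem 1).

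Finally, a quasi-PTAS is often taken as a sign that a PTAS exists, as it was in [16]. Here that inference fails for every $d>3$, unless 3-SAT with $m$ clauses can be solved in time $2^{m^{1-\Omega(1)}}$ (Theorem 3).

## 2 Complexity of toll pricing with inhomogeneous valuations

For $\alpha=1$ the prices $p_e=\lambda c_e$ extract every valuation in full. Any inhomogeneity makes the problem hard.

**Theorem 1.** *For every $\alpha>1$ there are constants $C$ and $\lambda>0$ such that the toll pricing problem*

1. *is strongly NP-hard for dimension 2 with constant $C$ and valuation range $[\lambda,\alpha\lambda]$;*
2. *has no PTAS for valuation range $[\lambda,\alpha\lambda]$ and unrestricted dimension, unless P = NP;*
3. *has no PTAS for dimension 2 with constant $C$ and speed-up 3, unless P = NP.*

We use the following form of the PCP theorem [10, 23]. There are constants $B$ and $\xi>0$ such that a 3-SAT formula with $m_0$ clauses can be turned in polynomial time into a formula with $m=m_0\,\mathrm{polylog}\,m_0$ clauses and these properties. Each clause has at most three literals, on distinct variables, and each variable occurs at most $B$ times. If the first formula is satisfiable, so is the second. Otherwise every assignment violates at least $\xi m$ clauses. We may assume that $m$ is large.

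From such a formula we build a *gadget*, which is used again in Section 4. Its parameters are a real $d\ge2$, a number $R$ of rounds, and an even constant $W\ge4$.

*Lanes.* Let $P=2^q$ with $8m\le P<16m$. There are $P$ *lanes*, one for each literal and the rest dummies. A lane is a path of free roads of time 1 whose vertices have consecutive integer *heights*. Each of these vertices also has a *position* in $\mathbb Z^q$. Put $w_i=\lceil 2^{(i-3)/(d-1)}\rceil$, and call the points of $\prod_i\{0,w_i\}$ *corners*. The lanes start at distinct corners.

A *stage* for coordinate $i$ takes $w_i$ units of height. During it, some pairs of lanes whose corners differ only in coordinate $i$ exchange places at unit speed. By Beneš's theorem [4], stages for the coordinates $1,\dots,q,\dots,1$ can realize any permutation of the corners.

Split the clauses into at most $3B$ classes so that clauses in one class share no variable. A *round* treats the classes in turn. For each class, it first moves the at most six lanes of every clause to corners that differ only in the first three coordinates. Note that $w_1=w_2=w_3=1$. Then follows a *window* of $W$ units of height in which no lane moves. A round has height $K=\Theta(m^{1/(d-1)})$, and $K\ge w_q$.

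The lanes run through $R$ rounds, from height $K$ to height $(R+1)K$. We add vertices $s$ and $t$ at position 0, with heights 0 and $L=(R+2)K$. Let $\|u-v\|$ be the maximum-norm distance in height and position. Any two vertices defined so far are joined by a free *slow road* of time $\|u-v\|+1$.

*Tests.* For each round and each clause we place a *test* in the window of that clause. For each literal $x$ of the clause, the test has a toll segment of time $W/2$. It leads from lane $x$ at the bottom of the window to lane $\bar x$ at the top. The test also has vertices $o$ and $o'$, at the bottom and the top of the window, at the position of one of its lanes. Free *access roads* of time 1 join $o$ to the lower ends of the segments and $o'$ to their upper ends. A free road of time $W+1$ joins $o$ to $o'$. The customers of the test travel from $o$ to $o'$.

The time of a free road is at least its height difference, and the time of a segment is half its height difference. So a test customer has $f_j=W+1$, $\tau_j=W/2+2$ and $v_j=W/2-1$, while each segment has $\bar v_e\le1+2/W$. We put $\lambda=(W-2)/(W+4)$ and choose $W$ so large that $1+2/W\le\alpha\lambda$.

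Given prices, call a segment of a test *cheap* if its cost is at most $W-1$. A test is *lost* if it has no cheap segment.

**Lemma 1.** *A customer of a lost test pays at most $v_j-1$.*

*Proof.* Suppose she pays more than $W/2-2$. Her route costs at most $W+1$, so its time is below $W/2+3$. It begins and ends with an access road.

Define the *excess* of a step as its time minus half its gain in height. No step has negative excess, and the part between the two access roads has total excess below 1. Slow roads, access roads, and downward steps along lanes or segments have excess at least 1. Hence this part only moves upwards along lanes and segments. It cannot stay on one lane, because the variables of the clause are distinct. So it is a single segment of the test, and that segment is cheap. □

**Lemma 2.** *Let $\rho\ge r\ge1$. A set of gadget vertices of $\|\cdot\|$-diameter at most $\rho$ has $O(\rho^d)$ elements. It can be split into $O((\rho/r)^d)$ parts of $\|\cdot\|$-diameter at most $r$.*

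*Proof.* It suffices to consider lane vertices. Split their heights into $O(\rho/r)$ intervals of length $r$, and fix one interval. Call coordinate $i$ long if $w_i>r$. The interval meets at most two stages of long coordinates, and a lane has $O(1)$ possible trajectories in those coordinates. Every other long coordinate is constant on each lane, with value 0 or $w_i$.

The constant coordinates with $w_i>\rho$ agree on all our vertices in the interval. At most $(d-1)\log_2(2\rho/r)+1$ coordinates have $r<w_i\le\rho$. So the long coordinates follow one of $O((\rho/r)^{d-1})$ trajectories, and each trajectory gives a part of diameter at most $r$.

For $r=1$ only three coordinates are not long. At most two lanes share a point, so each part then has $O(1)$ elements. □

Since $\|u-v\|\le f(u,v)\le\|u-v\|+3$, the gadget has dimension $d$, with a constant that depends only on $d$.

*Proof of Theorem 1.* Take $d=2$ and $R=\lceil64B/\xi\rceil$, with one customer per test. Add an *express segment* from $s$ to $t$ of time $\tau=L/2$, and $m$ customers from $s$ to $t$. No $s$–$t$ route is faster than $\tau$, and the valuation range is $[\lambda,\alpha\lambda]$. Let
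$$Z=Rm(W/2-1)+m(L-\tau).$$
We claim that $\mathrm{OPT}\ge Z$ if the formula is satisfiable, and $\mathrm{OPT}\le Z-2m$ otherwise.

(⇒) Charge $W/2-1$ on the segments of true literals, close those of false literals, and charge $L-\tau$ on the express segment. Give *offset* 1 to the lanes of true literals and to the vertices $o'$, and offset 0 to all other vertices. Let $\phi$ be height plus offset. Every road costs at least the difference of $\phi$ across it. Equality holds for the express segment. It also holds for a route from $o$ to $o'$ through the segment of a true literal, which costs $W+1$. These routes are therefore cheapest, and they earn $Z$.

(⇐) Let the formula be unsatisfiable, and fix any prices. A *conflict* is a pair of a round and a variable such that both literals of the variable have a cheap segment in that round. Let $X$ count the conflicts and $Y$ the lost tests.

In each round, set the variables without a conflict so that their literals with cheap segments are true. This satisfies every clause that has neither a lost test nor a variable in conflict. Hence
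$$Y+BX\ge\xi Rm. \tag{1}$$

For each conflict fix one cheap segment for each of the two literals, and let $x$ be the literal whose segment comes first. The two segments form a *detour* from lane $x$ to lane $\bar x$ and back. It saves at least 2 compared with staying on lane $x$.

If $Y\ge\xi Rm/2$, then by Lemma 1 the tests fall short of their share of $Z$ by at least $32m$. Each express customer pays at most $L+1-\tau$, so the revenue is at most $Z-2m$.

Otherwise (1) gives $X\ge2P$, so some lane has two detours. Following it from $s$ to $t$ costs at most $L+2-4$. Each express customer then pays at most $L-\tau-2$, and again the revenue is at most $Z-2m$.

All numbers are polynomially bounded, which proves part 1. For part 2, omit all stages and ignore positions. Then $L=O(1)$ and $Z=O(m)$, so the gap is a constant factor. For part 3, keep the stages, and choose $\tau$ so that $L-\tau$ equals $W/2$ times the number of windows. Still no $s$–$t$ route is faster than $\tau$. The speed-up is at most 3, and again $Z=O(m)$. □

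## 3 Approximation scheme

The plan is as follows. We replace the revenue by a difference of shortest-path distances. We then delete the terminals near a family of random spheres. What remains is described by a graph with separators of size $O((\log N)^{d-1})$.

Storing the distances between all separator nodes would take quasi-polynomial time. For $d=2$ we can afford only a constant number of bits per separator node, although the trips come in $\log N$ different scales. We therefore certify distances by potentials that reuse each other's results. They are arranged so that only a constant number of them reach a typical separator node.

Throughout this section $d>1$, $C$, the speed-up $\beta$ and $\varepsilon\in(0,1)$ are fixed. Hidden constants may depend on them, except in the error terms $O(\eta)$ and $O(\beta\eta)$, where they are absolute. Logarithms are binary, and the symbols of Section 2 are free for reuse.

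**The objective.** For $\gamma\in(0,1)$ define
$$S(p)=\sum_{j}\bigl(D_j(p)-D_j((1-\gamma)p)\bigr).$$
The term of customer $j$ lies in $[0,f_j]$. If she pays $\pi$ under $p$, then her route becomes cheaper by $\gamma\pi$ under $(1-\gamma)p$. Conversely, if she pays $(1-\gamma)\pi$ under $(1-\gamma)p$, then that route shows $D_j(p)\le D_j((1-\gamma)p)+\gamma\pi$. This gives the first lemma.

**Lemma 3.** *For all $p$ we have $S(p)\ge\gamma\,\Pi(p)$ and $\Pi((1-\gamma)p)\ge(1-\gamma)S(p)/\gamma$.*

Take $\gamma=\varepsilon/2$. Since $\mathrm{OPT}\le F$, we earn $\mathrm{OPT}-\varepsilon F$ if we maximize $S$ up to $\varepsilon^2F/4$ and then discount the prices. We will maximize $S$ up to $O(\beta\eta)F$, for a sufficiently small constant $\eta\le1/4$.

Let $M\ge32\beta/\eta$ be a power of two. For integers $a\ge0$ put
$$\delta_a=\frac{\eta}{(a+1)^2},\qquad q_a=\Bigl\lceil\log\frac{16}{\delta_a}\Bigr\rceil,\qquad h_a=2q_a+2,\qquad g_a=h_a+\log M+2 .$$
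Then $\sum_a\delta_a<2\eta$ and $g_a=O(\log(a+2))$.

**Bounding the scales.** We regard a route as a sequence of steps between terminals. Each step is a segment or a free move of time $f(u,v)$.

Let $\Delta=\max_jf_j$ and $\rho=\eta\Delta/N^2$. Choose a maximal $\rho$-separated set of terminals, and move every terminal to a nearest chosen one. Add $2\rho$ to the time of each segment, which preserves the speed-up. For any prices, each $D_j$ changes by at most $6N\rho$, so $S$ changes by $O(\eta)F$. Discard segments and customers whose ends now coincide.

Every step of a cheapest route has $f$-length at most $3\beta\Delta$. We can therefore treat separately the components obtained by joining terminals at distance at most $3\beta\Delta$. After rescaling, all distances in a component lie strictly between $M$ and $2^T$, where $T=8^A=O(\log N)$ for an integer $A\ge1$.

**Deleting terminals.** Let $K=2^\kappa=\Theta(T)$, with $K/T$ sufficiently large. For each integer $l$, let $Y_l$ be a maximal $2^l$-separated subset of $V$, and put $\omega_l=2^l/K$.

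For $0\le l\le T$, each $y\in Y_l$ is the center of one *sphere of level $l$*. Its radius $r$ is one of the $K$ candidates $2^l+\omega_l,\ 2^l+2\omega_l,\dots,2^{l+1}$. The *gap* between a point $x$ and this sphere is $|f(x,y)-r|$.

For a candidate radius and $0\le j\le\kappa$, let $n_j$ count the points of $Y_{l-\kappa+j}$ with gap at most $2^{j+1}\omega_l$. Only $O((K/2^j)^d)$ points can be counted, each for $O(2^j)$ candidates. So $n_j$ has average $O((K/2^j)^{d-1})$ over the candidates. Since $d>1$, the sum $\sum_jn_j2^{j(d-1)/2}$ has average $O(K^{d-1})$.

Choose a prime $P>T$ between $K/4$ and $K/2$. For each center keep the $P$ candidates with the smallest sums. They satisfy
$$n_j=O\bigl(K^{d-1}2^{-j(d-1)/2}\bigr). \tag{2}$$
Draw $z_0,z_1$ uniformly modulo $P$. Every center of level $l$ uses its kept candidate number $(z_0+lz_1)\bmod P$.

For a point $x$ and $\theta\ge1$, the probability that some sphere of level $l$ has gap at most $\theta\omega_l$ to $x$ is $O(\theta/K)$. This is trivial for $\theta\ge K$, and otherwise only $O(1)$ centers matter. These events are pairwise independent across levels. We delete $x$ in either of the following cases.

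- **(D1)** A sphere of some level $l$ has gap at most $\omega_l$ to $x$.
- **(D2)** For some $a\in\{0,\dots,A\}$, there are spheres of levels $l\ne l'$ with $|l-l'|\le T/8^{a-1}$ whose gaps to $x$ are at most $2^{a+g_a+3}\omega_l$ and $2^{a+g_a+3}\omega_{l'}$, respectively.

The probability of deletion is
$$O(T/K)+O(T^2/K^2)\sum_{a\ge0}4^{a+g_a}/8^a .$$
The series converges, so this is at most $\eta$ when $K/T$ is a large enough constant.

Let $U$ be the set of remaining points. Close all segments and drop all customers with an end outside $U$. To bound the loss, fix $p$. Closing segments does not decrease $D_j(p)$. A cheapest route under $(1-\gamma)p$ can replace each closed segment by a free move, and its segments have total $f$-length at most $\beta f_j$. Hence the expected loss in $S$ is at most $2\eta\beta F+2\eta F$. We obtain the following lemma.

**Lemma 4.** *For every $p$, one of the $P^2$ choices of $(z_0,z_1)$ lowers $S(p)$ by at most $O(\beta\eta)F$.*

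Restoring the dropped customers can only increase $S$. The algorithm tries all choices and keeps the prices with the largest $S$. From now on we fix one choice.

**The graph $H$.** Let $U_0=U$. For $1\le i\le T$, let $U_i$ be a maximal $2^i$-separated subset of $U_{i-1}$. The graph $H$ has a *node* $(i,x)$, with *level* $i$ and *location* $x$, for each $x\in U_i$. Level $T$ has a single node. There are two kinds of edges of *level* $i$.

- A *vertical* edge of length $2^i$ joins $(i-1,x)$ to its *parent* $(i,x')$, where $x'$ is a point of $U_i$ nearest to $x$.
- A *horizontal* edge of length $f(x,y)$ joins distinct nodes $(i,x)$ and $(i,y)$ whenever $f(x,y)\le M2^i$.

A node counts as its own ancestor and descendant. Its location is within $2^{i+1}$ of the location of its ancestor at level $i$.

For distinct $u,v\in U$, let $i$ be least with $f(u,v)\le(M-4)2^i$. Then $f(u,v)\ge M2^i/4$. So the level-$i$ ancestors of $(0,u)$ and $(0,v)$ are distinct and adjacent, and we say that their edge *represents* $uv$. Given prices, we lower the length of each horizontal edge to $c_e+p_e$ if it represents a segment $e$ for which this is smaller.

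A step of a route that is represented at level $i$ can be imitated in $H$ by climbing from level 0, crossing, and descending. The extra length is at most $8\cdot2^i$, which is at most $\eta$ times the cost of the step. Conversely, each edge of $H$ can be imitated in the network between the locations of its ends. This costs extra only for a segment $e$, and then at most $4\cdot2^i\le\eta c_e$. Finally, raising both ends of trip $j$ to the edge that represents it changes their distance by at most $\eta f_j$. This proves the next lemma.

**Lemma 5.** *For all prices $p$, the distance in $H$ between the ends of the edge that represents $s_jt_j$ is $D_j(p)\pm O(\eta)f_j$.*

So we may evaluate $S$ in $H$. Among the segments represented by one edge, it suffices to open a fastest one, $e^*$. Indeed, we can price it so that its cost is $y=\min_e(c_e+p_e)$. Its discounted cost $\gamma c_{e^*}+(1-\gamma)y$ is then at most the former discounted cost of every $e$.

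At level $i$, we round this price up to a multiple of $\eta2^i$, and replace prices above $2M2^i$ by $\infty$. Since $c_e\ge2^i$, all lengths change by a factor of at most $1+\eta$. Each edge now has $O(1)$ possible prices.

By *hops* we mean distance in $H$ counted in edges. The following facts hold for all prices.

- **(H1)** $H$ has bounded degree. An edge of level $i$ has length in $[2^i,M2^i]$, and the locations of its ends are within $M2^i$.
- **(H2)** Adjacent nodes have equal or adjacent parents, where the root counts as its own parent.
- **(H3)** Let distinct nodes be joined by a path of length $\ell$, and let $i$ be a level with $2^i\ge2\ell$ or $i=T$. Then both nodes have level at most $i$, and their ancestors at level $i$ are equal or adjacent.

For (H3), note that the locations of these ancestors are within $M\ell+4\cdot2^i\le M2^i$ when $2^i\ge 2\ell$. By (H1), a walk of $h_a$ hops from level $k$ has length at most $M2^{k+h_a+1}$. So (H3) applies to it with $i=\min\{T,k+g_a\}$.

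An edge of level $i\le l$ *crosses* a sphere of level $l$ if the locations of its ends lie on opposite sides. The *type* $j$ of the crossing is defined by $M2^i=2^j\omega_l$. By (D1), we have $1\le j\le\kappa+\log M$.

Both ends of such an edge have gap at most $2^j\omega_l$. For $j\le\kappa$, each end is thus within $M2^i$ of a point counted by $n_j$, and each such point accounts for $O(1)$ edges. For $j>\kappa$ there are $O(1)$ crossings. By (2), every sphere has
$$O\bigl(K^{d-1}2^{-j(d-1)/2}\bigr)\ \text{ crossings of type } j. \tag{3}$$

**Certificates for distances.** By (3), most crossings have small type, so we must use few bits near them. For a node $u$, let $b(u)$ be the minimum of $A$ and of all sums
$$(\text{type of a crossing})+(\text{hops from }u\text{ to the nearer end of its edge}).$$
The values of $b$ at adjacent nodes differ by at most 1. The *rank* of $u$ is the least $a\ge0$ such that $b(u)\le a$ or $T/8^a$ divides the level of $u$.

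Let $s$ be a node of level $k$ and rank $a$. Its *targets* are the other nodes of level at least $k$ within $h_a$ hops. We will define an estimate $E(s,t)$ of the distance from $s$ to each target $t$, using only the estimates of nodes of smaller rank.

Let $s^*$ be the ancestor of $s$ at level $\min\{T,k+g_a\}$. The *region* of $s$ consists of all descendants of $s^*$ and of its horizontal neighbors. A node of the region is *usable* if its rank is below $a$ and its level is at most $k-h_a$. Proper descendants of usable nodes are *hidden*. All other nodes of the region are *visible*.

Let $V_s$ consist of the nodes of the region within $h_a$ hops of a visible node. Within the region, $V_s$ is closed under taking parents. For nodes at most $h_a$ levels below the top this holds because the top nodes are visible, and for the others it follows from (H2).

The graph $\Gamma_s$ has node set $V_s$ and contains all edges of $H$ between these nodes. For each visible usable node $y$ and each target $t\in V_s$ of $y$, it also contains a *shortcut* $yt$ of length $E(y,t)$. This graph is connected. Write $\ell$ for its edge lengths. A *certificate* for $s$ is a function $\phi_s$ on $V_s$ with two properties.

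- **(C1)** Every edge $uv$ of $\Gamma_s$ satisfies $|\phi_s(u)-\phi_s(v)|\le(1+\delta_a)\ell(uv)$.
- **(C2)** Every node $u\ne s$ has an edge $uv$ with $\phi_s(u)-\phi_s(v)\ge(1-\delta_a)\ell(uv)$.

We set $E(s,t)=\phi_s(t)-\phi_s(s)$.

Let $\Lambda_a=\prod_{i\le a}(1+\delta_i)^2$ and $\Lambda_{-1}=1$. We show by induction on $a$ that any family of certificates satisfies
$$\prod_{i\le a}(1-\delta_i)\ \le\ \frac{E(s,t)}{\mathrm{dist}_H(s,t)}\ \le\ \frac{\Lambda_a}{1+\delta_a}. \tag{4}$$
By induction, all lengths in $\Gamma_s$ are positive. So following the edges of (C2) from $t$ leads to $s$. Together with (C1), this shows that $E(s,t)$ is within a factor $1\pm\delta_a$ of the distance in $\Gamma_s$. The lower bound in (4) follows. For the upper bound we need a walk in $\Gamma_s$ of length at most $\Lambda_{a-1}\mathrm{dist}_H(s,t)$.

Take a shortest $s$–$t$ path in $H$. By (H3) it lies in the region, and its two ends are visible. Follow it until it reaches a hidden node $u$. Let $y$ be the highest usable ancestor of $u$. This node is visible. Let $i$ be its level and $a'<a$ its rank.

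For a node $v$, let $v'$ be its lowest ancestor of level at least $i$. Then $u'=y$, and by (H2) consecutive nodes of the path have equal or adjacent images. The target $t$ is at least $h_a$ levels above $y$. So there is a first node $v$ after $u$ such that $v'$ is exactly $h_{a'}$ hops from $y$. The shortcut $yv'$ belongs to $\Gamma_s$.

Let $\ell_0$ be the length of the path from $u$ to $v$. If $\ell_0\le2^{i+q_{a'}-1}$, then (H3) would put $v'$ within $2q_{a'}+1<h_{a'}$ hops of $y$. So $\ell_0$ is larger, and $8\cdot2^i\le\delta_{a'}\ell_0$.

Replace this part of the path by the climb from $u$ to $y$, the shortcut $yv'$, and the descent to $v$. The climb and the descent each have length below $2^{i+1}$, so $\mathrm{dist}_H(y,v')\le\ell_0+4\cdot2^i$. By induction, the replacement has length at most
$$\frac{\Lambda_{a'}}{1+\delta_{a'}}\,(\ell_0+8\cdot2^i)\ \le\ \Lambda_{a-1}\ell_0 .$$
Continue from $v$ in the same way. If $v$ is hidden, the walk descends to $v$ and climbs again at once, and we cancel the part traversed twice. Every remaining node is visible, adjacent to a visible node, an end of a shortcut, or an ancestor of one of these. The walk therefore lies in $\Gamma_s$, which proves (4).

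Certificates exist for all prices. Construct them in order of increasing rank. Let $\phi_s(u)$ be the distance from $s$ to $u$ in $\Gamma_s$, rounded down to a multiple of $\delta_a2^{i-1}$, where $i$ is the level of $u$. By (H1) and (4), every edge of $\Gamma_s$ at $u$ has length at least $2^{i-1}$. So rounding changes the difference across an edge by at most $\delta_a$ times its length, and (C1) and (C2) hold. In summary, we have the following.

**Lemma 6.** *For all prices there are certificates with values rounded in this way. For any family of certificates, $E(s,t)=(1\pm O(\eta))\,\mathrm{dist}_H(s,t)$ for every node $s$ and every target $t$ of $s$.*

**Encoding.** We now write the problem as a system of constraints. There is one variable for the price on each horizontal edge. There are two families of certificates, one for $p$ and one for $(1-\gamma)p$.

A certificate $\phi_s$ of rank $a$ is stored through its differences across the edges of $H$ inside $V_s$. At level $i$ such a difference is a multiple of $\delta_a2^{i-2}$ of absolute value at most $2M2^i$. It takes $O(\log(a+2))$ bits. We attach the bits of each variable to one end of its edge.

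Each horizontal edge below the top of the region forms a triangle or quadrilateral with the parents of its ends. Each horizontal edge at the top either contains $s^*$ or forms a triangle with $s^*$. We require the differences to sum to zero around these cycles. By downward induction on the level, they then come from a function on $V_s$.

Consider a shortcut of $\Gamma_s$, or the pair formed by $s$ and one of its targets. By (H3), climbing from both ends gives a path of at most $2g_a+1$ edges of $H$ inside $V_s$. The difference across the pair is the sum along this path. Hence every condition on $\phi_s$, including (C1) and (C2), can be *anchored* at a node of $V_s$ so that it involves only bits within $O(g_a)$ hops of its anchor.

The objective is the sum, over all customers, of the difference of the two estimates across the edge that represents the trip. We treat its terms like constraints. By Lemmas 5 and 6, an optimal solution of this system maximizes $S$ on the remaining instance up to $O(\eta)F$.

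It remains to count the bits. Let $u\in V_s$, where $s$ has level $k$ and rank $a$. We claim that
$$b(u)\ge a-4g_a\qquad\text{and}\qquad -g_a\le k-\mathrm{level}(u)\le T/8^{a-1}+2h_a. \tag{5}$$
Choose a visible node $z$ within $h_a$ hops of $u$. If $z$ has level at least $k-h_a$, then it is within $2g_a+h_a+1$ hops of $s$, and $b(s)\ge a$. Otherwise, all proper ancestors of $z$ up to level $k-h_a$ have rank at least $a$. Then $b(z)\ge a-1$, and for $a\ge1$ none of their levels is divisible by $T/8^{a-1}$. Both cases give (5); for $a=0$ the last inequality is trivial.

Now fix $u$ and $a$, and count the nodes $s$ of rank $a$ with $u\in V_s$. For a given level $k$, such a node is within $g_a+1$ hops of the ancestor of $u$ at level $\min\{T,k+g_a\}$. This leaves $(a+2)^{O(1)}$ candidates per level. By (5), only $O(g_a)$ of the possible levels are divisible by $T/8^a$.

For the other levels we have $b(s)=a<A$. So $s$ is $a-j$ hops from a crossing of some type $j$, with a sphere of some level $l$. This gives
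$$|k-(l-\kappa)|\le a+\log M+1. \tag{6}$$
The ancestor of $u$ just mentioned is within $h=a-j+g_a+1$ hops of the crossing. The $i$-th hop away from the crossing moves the location by at most $2^{j+i}\omega_l$. So this ancestor has gap below $2^{j+h+1}\omega_l$. The location of $u$ therefore has gap at most $2^{j+h+2}\omega_l=2^{a+g_a+3}\omega_l$.

This location survived (D2). Hence distinct levels $l$ that arise in this way differ by more than $T/8^{a-1}$. By (5) and (6), they lie in an interval of length $T/8^{a-1}+O(a+1)$. There are thus $O(a+1)$ values of $l$, and $O((a+1)^2)$ values of $k$.

So $u$ belongs to $(a+2)^{O(1)}$ sets $V_s$ of rank $a$. By (5), only ranks $a=O(b(u)+1)$ occur. We have shown the following.

**Lemma 7.** *At most $(b(u)+2)^{O(1)}$ bits are attached to a node $u$. A constraint anchored at $u$ involves only bits within $O(\log(b(u)+2))$ hops of $u$.*

**Solving the system.** Form a graph on the bits by joining two bits if they occur in a common constraint. We use a standard fact [24; 9, Chapter 7]. Suppose that for every vertex set $X$ of a graph, some $w$ vertices can be removed so that every remaining component contains at most half of $X$. Then a tree decomposition of width $O(w)$ can be found in time $2^{O(w)}$ times a polynomial. Dynamic programming then solves our system within a bound of the same form.

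For a sphere $\sigma$ of level $l$, let $W_\sigma$ be the set of nodes of level at most $l$ that are located inside $\sigma$. The edges leaving $W_\sigma$ are the crossings of $\sigma$ and $O(1)$ vertical edges to level $l+1$.

Suppose that a constraint anchored at $u$ has bits both inside and outside $W_\sigma$. By Lemma 7, some end $z$ of a leaving edge is within $O(\log(b(u)+2))$ hops of $u$. This forces $b(u)=O(b(z)+1)$. So all bits of the constraint lie within $O(\log(b(z)+2))$ hops of $z$, and that neighborhood carries $(b(z)+2)^{O(1)}$ bits.

An end $z$ of a crossing of type $j$ has $b(z)\le j$, and always $b(z)\le A\le\kappa$. By (3), we can separate the bits of $W_\sigma$ from the rest by removing
$$\kappa^{O(1)}+\sum_{j\ge1}(j+2)^{O(1)}\cdot O\bigl(K^{d-1}2^{-j(d-1)/2}\bigr)=O(K^{d-1})$$
bits.

Given a nonempty set $X$ of bits, take a sphere $\sigma$ of least level $l$ such that $W_\sigma$ carries more than half of $X$. One exists, because the sphere of level $T$ contains everything. Apart from its $O(1)$ nodes of level $l$, the set $W_\sigma$ is covered by $O(1)$ sets $W_{\sigma'}$ of level $l-1$. Remove the bits of those nodes, and separate $W_\sigma$ and each of these $W_{\sigma'}$ from the rest. Every remaining component lies outside $W_\sigma$ or inside some $W_{\sigma'}$, so it contains at most half of $X$. Thus $w=O(K^{d-1})=O((\log N)^{d-1})$, and the main theorem follows.

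**Theorem 2.** *Fix $d>1$, $C$, $\beta$ and $\varepsilon>0$. For instances of dimension $d$ with constant $C$ and speed-up $\beta$, a deterministic algorithm finds prices with revenue at least $\mathrm{OPT}-\varepsilon F$. Its running time is $2^{O((\log N)^{d-1})}$ times a polynomial in the input size. The degree of that polynomial does not depend on the fixed parameters.*

To get a relative error we use uniform prices, as in [3, 7, 16]. Let the valuation range be $[\lambda,\alpha\lambda]$, and consider the prices $p_e=\theta c_e$. For $\theta=\alpha\lambda$ we have $D_j=f_j$. For $\theta\le\lambda/2$ we have $D_j\le(1+\lambda/2)\tau_j\le f_j-v_j/2$. Starting from $\alpha\lambda$, halve $\theta$ a total of $\lceil\log2\alpha\rceil$ times, and apply Lemma 3 with $\gamma=1/2$ to each step. The values of $S$ telescope, so
$$\mathrm{OPT}\ \ge\ \frac{\sum_jv_j}{2\lceil\log2\alpha\rceil}\ \ge\ \frac{\lambda F}{2(1+\lambda)\lceil\log2\alpha\rceil}.$$

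**Corollary 1.** *For fixed $d>1$, $C$ and valuation range, revenue $(1-\varepsilon)\mathrm{OPT}$ can be achieved within the time bound of Theorem 2. For $d=2$ this is a PTAS. For $d<2$ the degree of the polynomial running time does not depend on $\varepsilon$.*

The example in [16] charges no travel time on the highway, and we can cover that case too. Let the exits be $0,\dots,m$, with segments of time zero between consecutive exits. Suppose that $|i-k|\le f(i,k)\le\alpha|i-k|$ for all exits. The dimension is 1, so we may use $d=3/2$.

A cheapest simple route uses at most $2f_j$ segments. Indeed, at most $f_j$ segments lie between $s_j$ and $t_j$, and every other segment of the route is also spanned by one of its free moves. So giving each segment a small time $\theta$ changes $S$ by at most $2\theta F$, and makes the speed-up $\alpha/\theta$. We can then maximize $S$ as above and apply Lemma 3. Unit prices show that $\mathrm{OPT}\ge F/\alpha$.

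**Corollary 2.** *For fixed $\alpha$, toll pricing with route choice on such a highway has a PTAS. The degree of its running time does not depend on $\varepsilon$ or $\alpha$.*

## 4 Networks of Higher Dimension

Corollary 1 gives a quasi-PTAS in every fixed dimension. We now give evidence that the exponent of $\log N$ must grow linearly with $d$.

**Theorem 3.** *For every $d>3$ and $\alpha>1$ there are constants $C$, $\lambda>0$ and $\varepsilon>0$ with the following property. Suppose that an algorithm earns $(1-\varepsilon)\mathrm{OPT}$ on all instances of dimension $d$ with constant $C$ and valuation range $[\lambda,\alpha\lambda]$. Suppose that it runs in time $2^{O((\log N)^c)}$ times a polynomial in the input size, where $c\ge1$. Then 3-SAT with $m$ clauses can be solved in time $2^{m^{2c/(d-1)+o(1)}}$.*

So $c\ge(d-1)/2$, and there is no PTAS, unless 3-SAT can be solved in time $2^{m^{1-\Omega(1)}}$. Moreover, a PTAS in every fixed dimension would imply $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

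*Proof.* Take the gadget of Section 2 for dimension $d$, with its notation. Put $T=K^2$ and $R=8T$. Start with one copy of *depth* 0, scaled to total height 1. For $k=0,\dots,T-2$, replace every lane edge of every copy of depth $k$ by a copy of depth $k+1$. The new copy is scaled to the height of the edge, and its $s$ and $t$ are the lower and upper ends of that edge. Thus one *unit* of a copy of depth $k$ equals $L^{-k-1}$.

Each test of depth $k$ gets $P^{T-k}$ customers. We join $s$ and $t$ of the top copy by an express segment of time $1/2$, and add $Q=\lceil TP^TRm/L\rceil$ customers between them.

Every free road still has time at least its height difference, and every segment has half its height difference. So the valuation range is $[\lambda,\alpha\lambda]$, as before. Lemma 1 also remains true in each copy, in its own units. A route can leave the copy only after taking a slow road, and a downward passage through a replaced lane edge has excess at least 1.

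Give a copy $G$ of depth $k$ the weight $\mu(G)=(PL)^{-k}$. The weights at each depth sum to at most 1. One unit paid by every test customer of $G$ amounts to
$$P^T(Rm/L)\,\mu(G). \tag{7}$$
Let $Z$ be $Q/2$ plus the total valuation of the test customers. By (7), $Z\le QW/2$. We claim that $\mathrm{OPT}\ge Z$ if the formula is satisfiable, and $\mathrm{OPT}\le Z-\Omega(Q)$ otherwise.

(⇒) Price every copy as in Section 2, and charge $1/2$ on the express segment. Both ends of a lane edge have the same offset, and so do $s$ and $t$. Hence the scaled potentials of the copies fit together, after adding constants, into one potential $\phi$. Every road costs at least the difference of $\phi$ across it. The intended routes are again cheapest, and they earn $Z$.

(⇐) Let the formula be unsatisfiable, and fix any prices. Let $X(G)$ count the conflicts in copy $G$, and let $y(G)$ be the fraction of its tests that are lost. Put
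$$\bar y=\frac1T\sum_G\mu(G)\,y(G).$$
Suppose first that $\bar y>\xi^2/32$. By Lemma 1 and (7), the tests fall short of their valuations by $\Omega(Q)$. Each express customer pays at most $1/2+1/L$, so the claim holds for large $m$.

Now let $\bar y\le\xi^2/32$. We construct a cheap route for the express customers. A route that takes every detour may visit only copies of tiny total weight, and the operator can afford to lose all tests in those. We therefore take each detour only with probability $\theta=1/(4WK)$.

To traverse a copy $G$, go from $s$ to a uniformly random lane, follow it, and go to $t$. Take each detour of that lane with probability $\theta$. Traverse the replaced lane edges recursively and independently. If lane edges are counted as one unit each, the expected cost is at most $L+2-2\theta X(G)/P$ units.

A lane edge $e$ of $G$ is used with probability $\pi_e/P$, where $\pi_e\in\{1-\theta,1,1+\theta\}$. Each conflict creates $2W$ more edges with $\pi_e=1-\theta$ than with $\pi_e=1+\theta$. Since $X(G)\le RP/2$, we get
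$$1\ \ge\ \frac{\sum_e\pi_e}{PL}\ \ge\ 1-\frac2R-\frac{W\theta}{K}=1-\frac1{2T},\qquad \frac{\sum_e\pi_e^2}{PL}\le1+\theta^2 .$$
Let $\pi(G)$ be the product of the factors $\pi_e$ along the chain of replacements that leads to $G$. A copy of depth $k$ is visited with probability $\pi(G)P^{-k}$. By induction, the sum of $\mu\pi$ over any one depth lies in $[1/2,1]$. The sum of $\mu\pi^2$ over any one depth is at most $(1+\theta^2)^T\le2$. The Cauchy–Schwarz inequality gives
$$\sum_G\mu(G)\pi(G)y(G)\ \le\ \sqrt{2T}\,\sqrt{T\bar y}\ \le\ \xi T/4 .$$
By (1), $X(G)\ge Rm(\xi-y(G))/B$. Therefore
$$\sum_G\mu(G)\pi(G)X(G)\ \ge\ \frac{\xi RmT}{4B}.$$
We have $\theta RT/L\ge1/(8W)$ and $m/P\ge1/16$. So the expected cost of the whole route is at most
$$1+\frac2L\sum_G\mu(G)\pi(G)\Bigl(1-\frac{\theta X(G)}{P}\Bigr)\ \le\ 1+\frac1{4K}-\frac{\xi}{256\,WB}.$$
For large $m$ this is $1-\Omega(1)$. Every $s$–$t$ route has time at least $1/2$, so each express customer pays at most $1/2-\Omega(1)$. This proves the claim, and the gap is a constant factor.

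Next we bound the dimension. Put $u_k=L^{-k}$. The *own* vertices of a copy are its vertices before any replacement. Among them $\|u-v\|\le f(u,v)\le\|u-v\|+3$ still holds, in the units of the copy. Every vertex inside a copy of depth $k$ is within $O(u_k)$ of its $s$. It suffices to split any set of $f$-diameter at most $\rho$ into $O((\rho/r)^d)$ parts of diameter $O(r)$, for $r\le\rho$.

First consider a whole copy of depth $k$, with $r\le u_k$. Choose $l\ge k$ with $u_{l+1}<r\le u_l$. A gadget has at most $L^d$ lane edges, because $P\le8K^{d-1}\le L^{d-1}$. So our copy contains at most $L^{d(l-k)}$ copies of depth $l$. By Lemma 2, each of them splits into $O((u_l/r)^d)$ parts of diameter $O(r)$. The own vertices of the copies of depths $k,\dots,l-1$ number $O(L^{d(l-k)})$, and we make them singletons. In total there are $O((u_k/r)^d)$ parts. This also settles the case $\rho>1$.

Now let $\mathcal X$ have diameter at most $\rho$, where $u_{k+1}<\rho\le u_k$. Call the own vertices of copies of depth below $k$ *coarse*. In any copy, an own vertex other than $s$ and $t$ is at least $K$ units away from both, and hence from the outside. So for large $K$, coarse vertices at mutual distance $O(u_k)$ are own vertices of a single copy. By Lemma 2 there are $O(1)$ of them. It follows that $\mathcal X$ contains $O(1)$ coarse vertices and meets $O(1)$ copies of depth $k$.

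Fix one of these copies. Its vertices are within $O(u_{k+1})$ of its own vertices. If $r\ge u_{k+1}$, Lemma 2 gives the required split. Otherwise, Lemma 2 shows that $\mathcal X$ meets $O((\rho/u_{k+1})^d)$ of its own vertices and subcopies of depth $k+1$. Each subcopy splits into $O((u_{k+1}/r)^d)$ parts, as shown above. So the dimension is $d$, with a constant independent of the formula.

Finally, the instance has size $2^{O(T\log m)}$, so $\log N=O(m^{2/(d-1)}\log m)$. The assumed algorithm distinguishes the two cases when $\varepsilon$ is smaller than the gap. Since $m=m_0^{1+o(1)}$, the stated time bound follows. □

## 5 Conclusions

With a fixed valuation range, toll pricing with route choice has a PTAS up to dimension two. Above dimension three it has none, unless 3-SAT can be solved in time $2^{m^{1-\Omega(1)}}$. We do not know what happens for $2<d\le3$, nor where the true exponent lies between $(d-1)/2$ and $d-1$. Our lower bound uses general metrics, so it does not exclude a PTAS when $f$ is within a constant factor of a Euclidean metric of higher dimension. Directed networks and demands encoded in binary also remain open.
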